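\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\prf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iso}{\mathrm{iso}}

\begin{document}
\title{Estimating a monotone probability mass function with partly known flat regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation, under squared Hellinger loss, of a decreasing probability mass function whose flat regions are known up to $s$ missing change points. Let $p$ be any decreasing mass function with $m$ flat regions, and let $d$ be the expected number of flat regions of its Grenander estimator from $n$ observations. On a ball of squared radius $r\le d/n$ around $p$, the minimax risk is asymptotic to $\min\{r,\,s\log(d/s)/(4n)\}$ when $s\log(e+d/s)/(m+s)\to\infty$. It is $O((m+s)/n)$ when this ratio is bounded. We also find the order of the global minimax risk for every sample size, support size and number $m\ge2$ of unknown flat regions, with the exact constant whenever that risk is of larger order than $m/n$.
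\end{abstract}

\section{Introduction}

In this paper we determine the cost of not knowing all the flat regions of a monotone discrete distribution. Estimation under monotonicity goes back to Grenander \cite{gren}, and its discrete version to Jankowski and Wellner \cite{jw}. Monotone estimators are known to adapt to flat regions up to logarithmic factors, see \cite{bb} for densities under Hellinger loss and \cite{bt,cgs} for regression. For monotone Gaussian sequences of length $k$ with $m\ge2$ pieces, Gao, Han and Zhang \cite{ghz} proved that the minimax risk has order $m\log\log(16k/m)$. This is a worst case result. At an individual signal, \cite{cgs} gives local lower bounds that are sharp up to logarithms under conditions on the signal, and Shang \cite{shang} has recently found the order of the error of the least squares estimator. We know of no earlier result that gives the local minimax cost of unknown change points at an arbitrary monotone step function.

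Our starting point is the paper of Anevski and Pastukhov \cite{ap}, who built the flat regions into the estimator as prior information. We ask how much accuracy is lost when this information is incomplete.

Let $X_1,\dots,X_n$ be i.i.d.\ from a decreasing (that is, non-increasing) mass function $p$ on $\mathbb N_+$, and write $P(I)=\sum_{i\in I}p_i$. The set of change points of $p$ is
\[
\J(p)=\{i:\ p_i>p_{i+1}\}.
\]
If the support is finite, it consists of $m=|\J(p)|$ flat regions, with lengths $w_1,\dots,w_m$. The loss and the minimax risk over a class $\mathcal Q$ are
\[
H^2(p,q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad
R_n(\mathcal Q)=\inf_{\hat p}\sup_{q\in\mathcal Q}\E_qH^2(\hat p,q).
\]

The Grenander estimator $\hat p^G_n$ is the sequence of slopes of the least concave majorant of the empirical distribution function. The estimator $\hat p^*_n$ of \cite{ap} is the monotone maximum likelihood estimator when $\J(p)$ is known. For a fixed $p$ with finite support, \cite{ap} and \cite{jw} show that
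\begin{equation}\label{limits}
8n\,\E H^2(\hat p^*_n,p)\to m-1,\qquad
8n\,\E H^2(\hat p^G_n,p)\to G-1,\qquad G=\sum_{j=1}^m\sum_{t=1}^{w_j}\frac1t .
\end{equation}

Suppose now that the given list of change points may miss $s$ of the true ones. Near $p$ this is the model
\[
\N(p,s,r)=\{q\text{ a decreasing mass function}:\ |\J(q)\setminus\J(p)|\le s,\ H^2(p,q)\le r\}.
\]
Our main result is that its difficulty is governed by one number,
\[
d=d_n(p)=\E_p|\J(\hat p^G_n)|,
\]
the analogue of the degrees of freedom of Meyer and Woodroofe \cite{mw}. Uniformly in $p$, $n$, $s\ge1$ and $0<r\le d/n$,
\begin{equation}\label{main}
R_n(\N(p,s,r))\sim\min\Big\{r,\ \frac{s}{4n}\log\frac ds\Big\}
\qquad\text{as }\ \frac{s\log(e+d/s)}{m+s}\to\infty .
\end{equation}
If the last ratio is bounded, the risk is $O((m+s)/n)$, the order given by (\ref{limits}) for $m+s$ known regions. Nothing is assumed about the sizes of the jumps, the lengths of the regions or the expected cell counts. After multiplication by $8n$, the second term in (\ref{main}) is $2s\log(d/s)$. This is the minimax risk for an $s$-sparse Gaussian mean in dimension $d$, cf.\ \cite{djhs}.

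The upper bound comes from a new estimator $\tilde p_n$. Its inputs are a finite, possibly empty, set $\A$ of presumed change points and a number $\eps\in(0,1/10]$. We assume $\eps n\ge1$, since otherwise our risk bound holds for any estimator. For a nonnegative sequence $f$ write $|f|=\sum_if_i$. The estimator is computed in four steps.
\begin{enumerate}
\item Split the sample into three parts, of sizes $\nu=\lceil\eps n\rceil$, $\nu$ and $N=n-2\nu$.

\item From the first part compute the Grenander estimator $g$, the largest observation $M$ and $D=|\J(g)|$. For a sequence $f$, let $[f]_i$ be the point of the interval $[e^{-\eps}g_i,e^{\eps}g_i]$ nearest to $f_i$.

\item For each $\pi\subset\J(g)\setminus\{M\}$, cut $\{1,\dots,M\}$ into blocks after the points of $\pi\cup\A$. Let $h_\pi$ be the histogram of the second part on these blocks, with $h_\pi=0$ beyond $M$. Put
\[
q_\pi=[h_\pi]\,e^{1-|[h_\pi]|},\qquad
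\omega_\pi=2^{-|\pi|-1}\binom{D-1}{|\pi|}^{-1}.
\]

\item With $Y_t=\min(X_{2\nu+t},M)$, form
\begin{equation}\label{mix}
\bar q=\frac1{N+1}\sum_{t=0}^N\bar q_t,\qquad
\bar q_t=\frac{\sum_\pi\omega_\pi\, q_\pi(Y_1)\cdots q_\pi(Y_t)\,q_\pi}{\sum_\pi\omega_\pi\, q_\pi(Y_1)\cdots q_\pi(Y_t)} .
\end{equation}
Then $\tilde p_n$ is the decreasing rearrangement of $\bar q/|\bar q|$.
\end{enumerate}
The weight $\omega_\pi$ depends only on $|\pi|$, and the other factors in (\ref{mix}) are products over the gaps between consecutive points of $\pi$. Dynamic programming therefore evaluates the step function $\tilde p_n$ in a number of operations polynomial in $n$ and $|\A|$.

The histograms $h_\pi$ are the grouped estimators of \cite{ap}, and (\ref{mix}) is the progressive mixture rule of Barron, Catoni and Yang, see \cite{yang}. Searching among the change points of an isotonic fit is a computational device in \cite{ghz}. The lower bound in \cite{ghz} uses perturbations at geometrically spaced scales, and so does ours.

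The rest of the paper has three parts. In Section \ref{sec2}, Lemmas \ref{lmax}--\ref{lband} lead to an oracle inequality for $\tilde p_n$, Theorem \ref{toracle}, valid at every decreasing $p$. In Section \ref{sec3}, Lemmas \ref{lknot}--\ref{lequiv} show that, up to constant factors and terms of order $m$, $d_n(p)$ counts the nearly orthogonal ways of adding one change point to $p$. Theorem \ref{tlocal} then gives (\ref{main}) with an explicit remainder. In Section \ref{sec4} we compare the risks with known and unknown regions, and Theorem \ref{tglobal} gives the global minimax risk.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute, and $\|\cdot\|$ is the $l_2$ norm.

\section{Proof of the risk bound for the estimator}\label{sec2}

For a nonnegative summable sequence $x$, let $\iso(x)$ be the slopes of the least concave majorant of its partial sums. We use the formulas, see \cite{rwd},
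\begin{equation}\label{minmax}
\iso(x)_i=\min_{a\le i}\max_{b\ge i}\frac{x_a+\dots+x_b}{b-a+1}
=\max_{b\ge i}\min_{a\le i}\frac{x_a+\dots+x_b}{b-a+1}.
\end{equation}
We also use that, by Taylor's formula, if $|\log(a/b)|\le t\le1$ then
\begin{equation}\label{klh}
a\log\frac ab-a+b=2e^{O(t)}(\sqrt a-\sqrt b)^2,\qquad
a\log^2\frac ab\le C(\sqrt a-\sqrt b)^2 .
\end{equation}

\begin{lem}\label{lmax}
Let $\hat P$ and $g$ be the empirical measure and the Grenander estimator of a sample of any size $\nu$ from a decreasing $p$. Let $0<\eta<\tau$, $x\ge0$ and $z_y=|\sqrt{p_y}-\tau|$.

(a) If $\sqrt{p_a}\le\tau-\eta$ and $i\ge a$, then
\[
\PP\big(\exists b\ge i:\hat P[a,b]\ge\tau^2(b-a+1)+x\big)\le2\exp\Big(-\nu\eta\Big\{\sum_{y=a}^iz_y+\frac x{2\tau}\Big\}\Big).
\]

(b) If $\sqrt{p_b}\ge\tau+\eta$ and $i\le b$, then
\[
\PP\big(\exists a\le i:\hat P[a,b]\le\tau^2(b-a+1)-x\big)\le2\exp\Big(-\nu\eta\Big\{\sum_{y=i}^bz_y+\frac x{2\tau}\Big\}\Big).
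\]
For $x=0$ the right hand sides also bound $\PP(g_i\ge\tau^2)$ and $\PP(g_i\le\tau^2)$, respectively.
\end{lem}

\prf Both events are monotone in the cell counts $N_y$, and a Poisson variable with mean $\nu$ has median $\nu$. At the cost of a factor 2 we may therefore take the $N_y$ independent and Poisson with means $\nu p_y$.

Let $\lambda=\tau/(\tau-\eta)$ in (a) and $\lambda=\tau/(\tau+\eta)$ in (b). Since $\log\lambda\ge1-1/\lambda$, for $y\ge a$ in (a) and for $y\le b$ in (b) we have
\[
\tau^2\log\lambda-(\lambda-1)p_y\ge\eta z_y,\qquad|\log\lambda|\ge\eta/(2\tau).
\]
The product $\prod_{y=a}^b\lambda^{N_y}e^{-\nu p_y(\lambda-1)}$ is a mean one martingale as the free end point moves away from the fixed one. On the event in question it reaches $\exp(\nu\eta\{\cdots\})$, so the maximal inequality gives the bounds. The last claim follows from (\ref{minmax}). \eop

For the rest of this section we work in the following setting.
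\begin{itemize}
\item[(S)] $p$ is a decreasing mass function with support size $k\le\infty$. The decreasing sequence $f\ge0$ vanishes off the support of $p$ and takes at most $m$ values on it. At most $s\le m$ of its change points $i<k$ lie outside $\A$.
\end{itemize}
In the next two proofs we may assume that $H(p,f)<\infty$, and that on the support $\sqrt f$ takes exactly the values $b_1>\dots>b_m$, with changes at $c_1<\dots<c_{m-1}$.

We first show that the change points of $g$ contain good substitutes for the missing ones.

\begin{lem}\label{lapprox}
Under (S) there is a set $\pi$ as in step 3, depending only on the first part of the sample, such that $|\pi|\le s$ and
\[
\E H^2(p,h_\pi)\le C\{H^2(p,f)+(m+|\A|)/\nu\}.
\]
\end{lem}

\prf Put $\Delta_j=b_j-b_{j+1}$ and $\tau_j=(b_j+b_{j+1})/2$. The map
\[
Q(x)=b_m+\sum_{j<m}\Delta_j1\{x>\tau_j\}
\]
rounds $x$ to a nearest $b_j$. Since $(b_j-y)^2-(b_{j+1}-y)^2=2\Delta_j(\tau_j-y)$,
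\[
(Q(x)-y)^2=(Q(y)-y)^2+\sum_{j<m}2\Delta_j|y-\tau_j|\,\big|1\{x>\tau_j\}-1\{y>\tau_j\}\big|.
\]
At most one $j$ has $|y-\tau_j|<\Delta_j/4$, and its term is at most $\Delta_j^2/2\le8(Q(y)-y)^2$.

Take $x=\sqrt{g_i}$ and $y=\sqrt{p_i}$, sum over $i\le k$, and apply Lemma \ref{lmax} with $\tau=\tau_j$ and $\eta=\Delta_j/4$. If $a$ is the first index with $\sqrt{p_a}\le\tau-\eta$, the indices $i\ge a$ contribute to the $j$-th term, in expectation, at most
\[
4\Delta_j\sum_{i\ge a}z_i\,e^{-\nu\eta(z_a+\dots+z_i)}\le4\Delta_j\int_0^\infty e^{-\nu\eta t}dt=\frac{16}\nu .
\]
The same bound holds for the indices with $\sqrt{p_i}\ge\tau+\eta$. Hence
\begin{equation}\label{quant}
\E\sum_{i\le k}(Q(\sqrt{g_i})-\sqrt{p_i})^2\le18H^2(p,f)+32m/\nu .
\end{equation}

Let $\hat c_j=|\{i:\sqrt{g_i}>\tau_j\}|$, which lies in $\J(g)\cup\{0\}$. Put $\tilde c_j=c_j$ if $c_j\in\A$ and $\tilde c_j=\hat c_j$ otherwise, and take $\pi=\{\hat c_j:c_j\notin\A\}\setminus\{0,M\}$. The sequence
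\[
\varphi_i=b_m+\sum_{j<m}\Delta_j1\{i\le\tilde c_j\},\qquad i\le M,
\]
is constant on the blocks of $\pi$. The sets $\{j:i\le c_j\}$ and $\{j:i\le\hat c_j\}$ are nested, so $\varphi_i$ lies between $\sqrt{f_i}$ and $Q(\sqrt{g_i})$. By (\ref{quant}),
\[
\E\sum_{i\le M}(\varphi_i-\sqrt{p_i})^2\le20H^2(p,f)+32m/\nu .
\]

On a block $I$, let $\alpha^2$ be the mean of $p_i$ and let $\mu\le\alpha$ be the mean of $\sqrt{p_i}$. Then
\[
\sum_{i\in I}(\sqrt{p_i}-\alpha)^2=2|I|\alpha(\alpha-\mu)\le2|I|(\alpha^2-\mu^2)\le2\sum_{i\in I}(\sqrt{p_i}-\varphi_i)^2 .
\]
Given the first part, $\sum_{i\in I}(\sqrt{h_{\pi,i}}-\alpha)^2=(\sqrt{Z/\nu}-\sqrt{P(I)})^2$, where $Z$ is Bin$(\nu,P(I))$, and this has mean at most $1/\nu$. There are at most $m+|\A|$ blocks, and the mass beyond $M$ has mean at most $1/(\nu+1)$. Adding these bounds proves the Lemma. \eop

The sharp constant requires all likelihood ratios to be near one. This is why we clip to a band around $g$. The next Lemma shows that clipping costs little.

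\begin{lem}\label{lband}
Under (S), $T=\sum_i|p_i-[p]_i|$ satisfies $\E T\le C\eps^{-2}\{H^2(p,f)+m/n\}$.
\end{lem}

\prf The map $\iso$ preserves order and sums. As in \cite{ct}, this gives
\begin{equation}\label{contr}
|(\iso(x)-\iso(y))_+|\le|\iso(x\vee y)|-|\iso(y)|=|(x-y)_+| .
\end{equation}

Let $I_j$ be the set of $i\le k$ with $\sqrt{f_i}=b_j$ and $|\sqrt{p_i}-b_j|\le\eps\sqrt{p_i}/10$. It is a finite interval, on which $p$ varies by a factor at most $e^{\eps/2}$. The complement $I_0$ of $\bigcup_jI_j$ has $P(I_0)\le200\eps^{-2}H^2(p,f)$.

Let $x$ be the empirical mass function of the first part, with its restriction to each $I_j$, $j\ge1$, replaced by the decreasing isotonic regression of that restriction. The partial sums of $x$ lie between the empirical distribution function and its concave majorant, so $\iso(x)=g$. Since $p$ is decreasing, (\ref{contr}) gives
\[
T\le2|(g-e^\eps p)_+|+2|(e^{-\eps}p-g)_+|\le2|(x-e^\eps p)_+|+2|(e^{-\eps}p-x)_+| .
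\]
The set $I_0$ contributes at most $4P(I_0)$ in expectation.

On $I_j=[a,b]$ take $\tau^2=e^{\eps/2}p_a$. Then
\[
\sum_{i\in I_j}(x_i-e^\eps p_i)_+\le\sum_{i\in I_j}(x_i-\tau^2)_+=\max_{t\in I_j}\big(\hat P[a,t]-\tau^2(t-a+1)\big)_+ .
\]
By Lemma \ref{lmax}(a) with $\eta=\tau-\sqrt{p_a}\ge c\eps\tau$, this has mean at most $C/(\eps\nu)$. Likewise, with $\tau^2=e^{-\eps/2}p_b$,
\[
\sum_{i\in I_j}(e^{-\eps}p_i-x_i)_+\le\max_{t\in I_j}\big(\tau^2(b-t+1)-\hat P[t,b]\big)_+ ,
\]
and Lemma \ref{lmax}(b) gives the same bound. Now sum over $j$ and use $\nu\ge\eps n$. \eop

\begin{theorem}\label{toracle}
For all $p$, $f$, $m$ and $s\ge1$ as in (S),
\[
\E H^2(\tilde p_n,p)\le(1+C\eps)\frac s{4n}\log\Big(e+\frac{d_\nu(p)}s\Big)+\frac C{\eps^2}\Big\{H^2(p,f)+\frac{m+|\A|}n\Big\}.
\]
\end{theorem}

\prf Let $\E'$ denote expectation given the first two parts, and take $\pi$ from Lemma \ref{lapprox}. Let $p'$ be the law of $Y_1$, and put
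\[
\check p=\bar q/|\bar q|,\qquad\Gamma(q)=\sum_{i\le M}(q_i-p'_i\log q_i).
\]

Add an independent copy $Y_{N+1}$. The product $\prod_{t=0}^N\bar q_t(Y_{t+1})$ telescopes. Since the weights sum to at most one, it is at least $\omega_\pi\prod_{t=0}^Nq_\pi(Y_{t+1})$. Taking logarithms and using Jensen's inequality,
\[
-\E'\sum_ip'_i\log\bar q(i)\le-\sum_ip'_i\log q_\pi(i)+\frac{\log(1/\omega_\pi)}{N+1}.
\]
Since $xe^{1-x}\le1$, we have $|\bar q|\le1$ and thus $\check p\ge\bar q$. Also $1-\sum_ip'_i\log q_\pi(i)=\Gamma([h_\pi])$. Therefore
\begin{equation}\label{gam}
\E'\Gamma(\check p)\le\Gamma([h_\pi])+\frac{\log(1/\omega_\pi)}{N+1}.
\end{equation}

Both $q=\check p$ and $q=[h_\pi]$ satisfy $|\log(q_i/[p]_i)|\le7\eps$ for $i\le M$. The mass of $p$ beyond $M$ is at most $T$, so $\sum_i|p'_i-[p]_i|\le3T$. By (\ref{klh}), for both choices of $q$,
\begin{align*}
\Gamma(q)-\Gamma([p])&=\sum_{i\le M}\Big([p]_i\log\frac{[p]_i}{q_i}-[p]_i+q_i\Big)+\sum_{i\le M}(p'_i-[p]_i)\log\frac{[p]_i}{q_i}\\
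&=4e^{O(\eps)}H^2([p],q)+O(T).
\end{align*}
Clipping does not increase $H$, so (\ref{gam}) yields
\[
\E'H^2([p],\check p)\le(1+C\eps)\frac{\log(1/\omega_\pi)}{4n}+CH^2(p,h_\pi)+CT .
\]

Since $\check p\le C[p]$, a termwise comparison gives $H^2(p,\check p)\le H^2([p],\check p)+CT$. The rearrangement inequality gives $H(p,\tilde p_n)\le H(p,\check p)$. Finally, $|\pi|\le s$ implies $\log(1/\omega_\pi)\le s\log(e+D/s)+Cs$, and $\E D=d_\nu(p)$. Jensen's inequality and Lemmas \ref{lapprox} and \ref{lband} complete the proof. \eop

\section{Proof of characterization of $d_n(p)$ and local minimax results}\label{sec3}

We first bound $d_n(p)$ by a deterministic quantity. Put $u_i=\sqrt{np_i}$ and
\[
\delta_i=\min\Big\{u_i,\ \min_{1\le l\le i}\big(u_{i-l+1}-u_{i+l-1}+l^{-1/2}\big)\Big\},\qquad W_n(p)=\sum_i\delta_i^2 .
\]
The inner minimum is the usual balance of bias and noise in isotonic regression, cf.\ \cite{zhang}.

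\begin{lem}\label{lknot}
For every decreasing $p$ and every $i$, $\PP(i\in\J(\hat p^G_n))\le C\delta_i^2$. Hence $d_n(p)\le CW_n(p)$.
\end{lem}

\prf A change point of $\hat p^G_n$ is an observed value, so the probability is at most $u_i^2$. It remains to bound it by $C\xi^2$, where $\xi=u_{i-l_0+1}-u_{i+l_0-1}+l_0^{-1/2}$ and $l_0\le i$. We may assume $\xi\le1/2$. Put
\[
l=\lfloor1/(4\xi^2)\rfloor\le l_0/4,\qquad\eta=l^{-1/2},\qquad\alpha=u_{i-l+1},\qquad\alpha'=u_{i+l}.
\]
Then $0\le\alpha-\alpha'\le\eta$, and it suffices to prove the bound $C/l$.

Write $\Pi_\mu$ for the Poisson law with mean $\mu$. We use the standard bounds $\Pi_\mu(y)\le\mu^{-1/2}$ for all $y$, and $\Pi_\mu(y)\le\min\{\mu,(2\pi y)^{-1/2}\}$ for $y\ge1$. We also use that $\Pi_\mu$ and $\Pi_{\mu'}$ are within $|\sqrt\mu-\sqrt{\mu'}|$ in total variation.

\emph{Reduction to two random walks.} The interval $I=(i-l,i+l]$ is preceded by at least $3l$ points, so $P(I)\le1/2$. Compare the law of the counts in $I$ with that of independent Poisson counts with the same means. At a configuration with total $y$, the density ratio is $\Pi_{n(1-P(I))}(n-y)/\Pi_n(n)\le C$.

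If $i$ is a change point, each average of counts ending at $i$ exceeds each average starting at $i+1$. This event increases with the counts up to $i$ and decreases with the later ones. The probability is therefore at most $C\,\PP(U>V)$, where
\[
U=\min_{1\le j\le l}Z_j/j,\qquad V=\max_{1\le j\le l}Z'_j/j,
\]
and $Z,Z'$ are independent random walks with steps $\Pi_{\alpha^2}$ and $\Pi_{\alpha'^2}$. Locating $\sqrt V$ on a grid gives
\begin{equation}\label{grid}
\PP(U>V)\le\sum_{\tau\in\{0,\eta,2\eta,\dots\}}\Phi(\alpha,\alpha',\tau),
\end{equation}
where $\Phi(\alpha,\alpha',\tau)=\PP(U>\tau^2)\,\PP(V\le(\tau+\eta)^2)$.

\emph{One term of the sum.} We claim that, for arbitrary $\alpha,\alpha',\tau\ge0$,
\begin{equation}\label{harnack}
\Phi(\alpha,\alpha',\tau)\le\frac Cl\exp\big(2\sqrt l\,|\alpha-\alpha'|\big).
\end{equation}
Sparre Andersen's identity \cite[XII.7]{feller} states that, for any random walk $T_j$ and $0<x<1$,
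\[
\sum_{j\ge0}x^j\PP(T_1>0,\dots,T_j>0)=\exp\sum_{j\ge1}\frac{x^j}j\PP(T_j>0),
\]
and that the same holds with $\le0$ in place of $>0$. Apply the two forms to $Z_j-j\tau^2$ and $Z'_j-j(\tau+\eta)^2$, with $x=e^{-1/l}$. Keeping only the terms $j\le l$ on the left, we obtain
\[
\Phi\le\frac{e^2}{l^2}\exp\sum_{j\ge1}\frac{x^j}j\Big\{\PP(Z_j>j\tau^2)+\PP(Z'_j\le j(\tau+\eta)^2)\Big\}.
\]
The expression in braces is at most
\[
1+\sqrt j\,|\alpha-\alpha'|+\PP\big(j\tau^2<Z_j\le j(\tau+\eta)^2\big).
\]
In the last event, the smallest integer has probability at most $\min\{j\alpha^2,(j\alpha^2)^{-1/2}\}$. The other integers have total probability at most $\sqrt j\,\eta$, by integration of $(2\pi y)^{-1/2}$. Now (\ref{harnack}) follows from
\[
\exp\sum_j\frac{x^j}j\le2l,\qquad\sum_j\frac{x^j}{\sqrt j}\le2\sqrt l,\qquad\sum_j\frac1j\min\{j\alpha^2,(j\alpha^2)^{-1/2}\}\le4 .
\]

\emph{Summation.} At most three grid points lie in $[\alpha'-\eta,\alpha]$, and each contributes at most $C/l$ to (\ref{grid}).

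Suppose $\tau=\alpha+z\eta$ with $z>0$. On $\{U>\tau^2\}$ we have $Z_l>l\tau^2$, so the likelihood ratio of $l$ steps $\Pi_{\alpha^2}$ to $l$ steps $\Pi_{\tau^2}$ is at most $e^{-l(\tau-\alpha)^2}$. Thus
\[
\Phi(\alpha,\alpha',\tau)\le e^{-z^2}\Phi(\tau,\alpha',\tau)\le Ce^{2z-z^2}/l .
\]
If $\tau+\eta=\alpha'-z\eta$ with $z>0$, changing $\alpha'$ to $\tau+\eta$ gives the same bound. Hence the sum in (\ref{grid}) is at most $C/l$. \eop

\begin{lem}\label{lstab}
$W_n(p)$ is non-decreasing in $n$. For decreasing mass functions $p$ and $q$,
\[
W_n(q)\le C\{W_n(p)+nH^2(p,q)\}.
\]
\end{lem}

\prf The first claim is clear from the definition. Let $z=|\sqrt{nq}-u|$, extended by zero to $\mathbb Z$. Let $z^*_i$ be the supremum of the averages of $z$ over intervals centred at $i$.

If $\delta_i(p)=u_i$, then $\delta_i(q)\le\delta_i(p)+z_i^*$. Otherwise $\delta_i(p)$ is attained at some $l$, and for every integer $t\in[l/2,l]$,
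\[
\delta_i(q)\le\sqrt2\,\delta_i(p)+z_{i-t+1}+z_{i+t-1}.
\]
Averaging over $t$ gives $\delta_i(q)\le\sqrt2\,\delta_i(p)+8z_i^*$. The Hardy--Littlewood inequality $\|z^*\|\le C\|z\|$ finishes the proof. \eop

Next we count the scales at which a change point can be added. Let $p$ have $m$ flat regions $[a_j,c_j]$, of lengths $w_j$, and let $b_j$ now be the value of $u$ on the $j$-th region. With $u_i=\infty$ for $i\le0$, define the integers
\begin{align*}
l_j^-&=\min\{l\ge4/b_j^2:\ u_{a_j-l}\ge b_j+l^{-1/2}\},\\
l_j^+&=\min\{l\ge4/b_j^2:\ u_{c_j+l}\le b_j-l^{-1/2}\},
\end{align*}
and put, with $\log_+=\max(\log,0)$,
\[
S=S_n(p)=\max\Big\{\sum_j\log_+\frac{w_j}{l_j^-},\ \sum_j\log_+\frac{w_j}{l_j^+}\Big\}.
\]
Write $l_j$ for the family that attains this maximum, and $\eta_j=l_j^{-1/2}\le b_j/2$. If $l_j=l_j^-$, put
\[
\Omega_j=(b_j+\eta_j/2,\ b_j+\eta_j),\qquad F_j=\{i<a_j:u_i<b_j+\eta_j\}.
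\]
If $l_j=l_j^+$, use the mirror images $\Omega_j=(b_j-\eta_j,b_j-\eta_j/2)$ and $F_j=\{i>c_j:u_i>b_j-\eta_j\}$. In both cases $|F_j|<l_j$, and $u_i\ge\eta_j$ on $F_j$.

Call region $j$ \emph{long} if $w_j\ge4l_j$. In the first case, let $j'<j$ be long. Either $b_{j'}\ge b_j+\eta_j$, or region $j'$ is contained in $F_j$, which forces $4l_{j'}<l_j$ and so $\eta_{j'}>2\eta_j$. The mirror case is the same. This proves two facts about the long regions.
\begin{itemize}
\item[(F1)] Their intervals $\Omega_j$ are disjoint.
\item[(F2)] For each $i$, the numbers $\eta_j$ with $i\in F_j$ differ pairwise by a factor at least 2.
\end{itemize}

\begin{lem}\label{ldir}
Let $\beta>0$, and let $B$ be an integer with $\gamma=\max(\beta,1)/\sqrt B\le1/100$. There are a set $\D$ with $|\D|\ge S/\log B-2m$ and decreasing mass functions $p^\sigma$, $\sigma\subset\D$, with $p^\emptyset=p$ and the following properties.

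(a) $p^\sigma$ has the same support as $p$, on which $|\log(p^\sigma_i/p_i)|\le25\gamma$. Moreover $|\J(p^\sigma)\setminus\J(p)|\le|\sigma|$.

(b) If $\sigma\subset\sigma'$, then $2nH^2(p^\sigma,p^{\sigma'})\le(1+C\gamma)\beta^2|\sigma'\setminus\sigma|$.

(c) There is a map $q\mapsto x(q)\in\mathbb R^{\D}$ such that, for every mass function $q$ and every $\sigma$,
\[
\beta\|x(q)-1_\sigma\|\le(1+C\gamma)\sqrt{2n}\,H(q,p^\sigma)+C\gamma\beta\sqrt{|\sigma|}.
\]
\end{lem}

\prf We treat the case $l_j=l_j^-$. In the mirror case one lowers the last points of a region instead of raising the first ones, and all the estimates are unchanged.

Let $\D$ consist of the pairs $\kappa=(j,t)$ with $t\ge1$ and $B^{t+1}l_j\le w_j$. It has the stated size, and only long regions occur in it. Let $I_\kappa$ be the first $B^tl_j$ points of region $j$. Let $\phi_j$ equal 1 to the left of $\Omega_j$, equal 0 to the right of it, and be linear on it. Define
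\[
v_\kappa=|I_\kappa|^{-1/2}1_{I_\kappa},\qquad
\psi_\kappa=v_\kappa+|I_\kappa|^{-1/2}\phi_j(u)1_{F_j},\qquad
u^\sigma=u+\beta\sum_{\kappa\in\sigma}\psi_\kappa ,
\]
and $\sqrt{np^\sigma}=\zeta_\sigma u^\sigma$ with $\zeta_\sigma=\sqrt n/\|u^\sigma\|$. For each $j$,
\begin{equation}\label{geo}
\sum_t|I_{(j,t)}|^{-1/2}\le2\eta_j/\sqrt B .
\end{equation}

Together with (F2), this gives $|u^\sigma_i-u_i|\le5\gamma u_i$. Hence $\zeta_\sigma=1+O(\gamma)$, and the first part of (a) holds. Next,
\[
u^\sigma_i=\Psi(u_i)+\beta\sum_{\kappa\in\sigma}\frac{1\{i\le\max I_\kappa\}}{|I_\kappa|^{1/2}},\qquad
\Psi(y)=y-\beta\sum_{\kappa=(j,t)\in\sigma}\frac{1-\phi_j(y)}{|I_\kappa|^{1/2}} .
\]
By (F1) and (\ref{geo}), the slope of $\Psi$ is at least $1-4\gamma>0$. So $u^\sigma$ is decreasing, and its only new change points are the points $\max I_\kappa$. This proves (a).

By (\ref{geo}), (F2) and $\eta_j^2|F_j|<1$,
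\begin{equation}\label{spill}
\Big\|\sum_{\kappa\in\sigma}(\psi_\kappa-v_\kappa)\Big\|^2\le\frac{16}B\sum_{j\text{ occurring in }\sigma}\eta_j^2|F_j|\le16\gamma^2|\sigma| .
\end{equation}
Let $v_0=u/\sqrt n$. The unit vectors $v_\kappa$ from different regions are orthogonal, and $\langle v_{(j,t)},v_{(j,t')}\rangle=B^{-|t-t'|/2}$. Also $\sum_\kappa\langle v_0,v_\kappa\rangle^2=\sum_\kappa P(I_\kappa)\le2/B$. Hence the Gram matrix of $v_0$ and the $v_\kappa$ is within $6\gamma$ of the identity in operator norm.

With (\ref{spill}) this gives $\|u^{\sigma'}-u^\sigma\|^2\le(1+C\gamma)\beta^2|\sigma'\setminus\sigma|$. Then (b) follows from
\[
\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|^2\le\frac{\|y-y'\|^2}{\|y\|\,\|y'\|}.
\]

For (c), project $\sqrt{nq}/\beta$ on the span of $v_0$ and the $v_\kappa$, and let $x_\kappa(q)$ be the coefficient of $v_\kappa$. The vector $\zeta_\sigma u+\beta\sum_{\kappa\in\sigma}v_\kappa$ lies in this span. By (\ref{spill}) it is within $C\gamma\beta\sqrt{|\sigma|}$ of $\sqrt{np^\sigma}$. The bound on the Gram matrix now gives (c). \eop

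\begin{lem}\label{lequiv}
For every decreasing $p$ with $m$ flat regions and every $n$,
\[
m+d_n(p)\asymp m+W_n(p)\asymp m+S_n(p).
\]
\end{lem}

\prf By Lemma \ref{lknot} it suffices to show $W_n\le C(m+S)$ and $S\le C(m+d_n)$.

Let $i$ lie in region $j$. Put $x=i-a_j+1$, $y=c_j-i+1$ and $l=\min(x\vee l_j^-,\,y\vee l_j^+)$. We claim that $\delta_i\le4l^{-1/2}$. This is clear if $b_j^2\le8/l$, so assume the opposite.

If $l\le x$, then $u_{i-l+1}=b_j$. If $l>x$, then $4/b_j^2<l-1<l_j^-$, and the minimality of $l_j^-$ gives
\[
u_{i-l+1}\le u_{a_j-l+1}<b_j+\sqrt{2/l}.
\]
In either case $l\le i$. In the same way $u_{i+l-1}\ge b_j-\sqrt{2/l}$, and the claim follows. Since $\sum_{x\le w}1/(x\vee l')\le1+\log_+(w/l')$, summation over $i$ gives $W_n\le C(m+S)$.

For the second inequality use Lemma \ref{ldir} with $\beta=10$ and $B=10^6$. Fix $\kappa\in\D$, let $l=|I_\kappa|$, and let $y$ be the new change point of $q=p^{\{\kappa\}}$. There $\sqrt q$ drops by $2\eta\ge9/\sqrt{nl}$. Let $\tau$ be the midpoint of the drop. By Lemma \ref{lmax} with sample size $n$,
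\[
\PP_q\big(\hat p^G_{n,\,y-l/2+1}>\tau^2>\hat p^G_{n,\,y+l/2}\big)\ge1-4e^{-n\eta^2l/2}\ge1/2 .
\]
So the event $E_\kappa$ that $\hat p^G_n$ has a change point in $(y-l/2,y+l/2)$ has probability at least $1/2$ under $q$.

By (\ref{klh}) and Lemma \ref{ldir}(a),(b), the Kullback--Leibler divergence of $q^{\otimes n}$ from $p^{\otimes n}$ is at most $C$. It is also at least $\PP_q(E_\kappa)\log(1/\PP_p(E_\kappa))-\log2$. Hence $\PP_p(E_\kappa)\ge c$. The intervals for different $\kappa$ are disjoint, so $d_n\ge c|\D|$, and $S\le C(m+d_n)$. \eop

We can now prove the main result.

\begin{theorem}\label{tlocal}
Let $p$ be any decreasing mass function with $m<\infty$ flat regions. Let $n,s\ge1$ be integers, let $d=d_n(p)$ and $0<r\le d/n$, and put
\[
L=\log\Big(e+\frac ds\Big),\qquad\theta=\frac{m+s}{sL}.
\]
If $\theta\le1$, then
\[
R_n(\N(p,s,r))=\big(1+O(\theta^{1/3})\big)\min\Big\{r,\frac{sL}{4n}\Big\}.
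\]
If $\theta\ge1$, then $R_n(\N(p,s,r))\le C(m+s)/n$. Both statements remain true if $\N(p,s,r)$ is restricted to mass functions with the same support as $p$.
\end{theorem}

\prf \emph{Upper bound.} The constant estimator $p$ has risk at most $r$. Next take $\tilde p_n$ with $\A=\J(p)$. Every $q\in\N(p,s,r)$ has at most $m+s$ flat regions. By Lemmas \ref{lknot}, \ref{lstab} and \ref{lequiv},
\[
d_\nu(q)\le CW_n(q)\le C\{W_n(p)+nr\}\le C(m+d).
\]
Thus $s\log(e+d_\nu(q)/s)\le sL+C(m+s)$. Theorem \ref{toracle}, applied at $q$ with $f=q$, gives
\[
\E_qH^2(\tilde p_n,q)\le\frac{sL}{4n}\big(1+C\eps+C\eps^{-2}\theta\big).
\]
The choice $\eps=\min(\theta,1)^{1/3}/10$ gives both upper bounds.

\emph{Lower bound.} Let $\theta\le1$ and $\chi=L^{-1/3}$, so that $\chi\le\theta^{1/3}$. We may assume that $L$ exceeds a large constant, since otherwise the bound is trivial. Apply Lemma \ref{ldir} with
\[
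\beta^2=(1-\chi)\min\{2nr/s,\ L/2\},\qquad B=\lceil L^3\rceil .
\]
Then $\gamma\le1/L$. By (a) and (b), $p^\sigma\in\N(p,s,r)$ whenever $|\sigma|=s$.

We have $d=s(e^L-e)$ and $m\le sL$, and $S\ge cd-m$ by Lemma \ref{lequiv}. Hence $\D$ contains $s$ disjoint groups of a common size $K\ge e^L/L$. Let $\sigma$ consist of one uniformly chosen element from each group, chosen independently.

Fix one group and condition on the set $\sigma_0$ of choices in the others. For $\kappa$ in the group, let $\Lambda_\kappa$ be the likelihood ratio of the sample under $p^{\sigma_0\cup\{\kappa\}}$ with respect to $p^{\sigma_0}$. Denote these two laws by $\PP_\kappa$ and $\PP_0$. By (\ref{klh}), (a) and (b), under $\PP_\kappa$ the variable $\log\Lambda_\kappa$ has mean at most
\[
2(1+C\gamma)\beta^2\le(1-\chi)L+C
\]
and variance at most $CL$. With $t=e^{(1-\chi/2)L}$, Chebyshev's inequality gives
\[
\PP_\kappa(\Lambda_\kappa>t)\le C/(\chi^2L)=C\chi .
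\]
The expected posterior probability of the true choice is therefore
\[
\frac1K\sum_\kappa\E_\kappa\frac{\Lambda_\kappa}{\sum_{\kappa'}\Lambda_{\kappa'}}
\le C\chi+\frac tK\sum_\kappa\E_0\frac{\Lambda_\kappa}{\sum_{\kappa'}\Lambda_{\kappa'}}
=C\chi+\frac tK\le C\chi .
\]
The Bayes risk for the indicator vector of the choice, under squared error, is one minus this quantity.

Summing over the groups, every estimator $\hat p$ has $\E\|x(\hat p)-1_\sigma\|^2\ge s(1-C\chi)$, where $\E$ includes the average over $\sigma$. By (c) and Minkowski's inequality,
\[
\E H^2(\hat p,p^\sigma)\ge(1-C\chi)\frac{s\beta^2}{2n}\ge(1-C\chi)\min\Big\{r,\frac{sL}{4n}\Big\}.
\]
All the $p^\sigma$ have the support of $p$, which proves the last claim as well. \eop

\section{Comparison of the risks with known and unknown regions}\label{sec4}

Consider first the regime of \cite{ap,jw}, where $p$ is fixed with finite support. For large $n$ all $l_j^\pm$ equal 1, so Lemma \ref{lequiv} gives $m+d_n(p)\asymp G$, with $G$ as in (\ref{limits}). Take $r=d/n$ and multiply all risks by $8n$. The limiting risk at $p$ is $m-1$ for $\hat p^*_n$ and $G-1$ for the Grenander estimator. With $s$ change points missing, the local minimax risk is
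\[
(2+o(1))\,s\log(G/s)\qquad\text{as }\theta\to0 .
\]
Thus the cost of a missing change point is logarithmic in the risk of the Grenander estimator.

For finite $n$ this cost depends on more than the lengths of the regions. Suppose that all $m$ regions have length $w$, that $u\ge2$ on the support, and that $u$ drops by $\Delta\in[w^{-1/2},1]$ between consecutive regions. Then $l_j^\pm=\lceil\Delta^{-2}\rceil$, except that $l_1^-=l_m^+=1$. Hence
\[
m+d_n(p)\asymp\log w+m\log(ew\Delta^2),
\]
so small known jumps leave less room for missing ones than large known jumps do.

Finally we turn to the worst case, with no change point known. For $k\le\infty$ and finite $m\le k$, let $\mathcal P(m,k)$ be the decreasing mass functions with support size at most $k$ and at most $m$ flat regions. Put
\[
\ell_m=\log\frac{ek}m,\qquad
\rho(m)=\min\Big\{\frac nm,\ \frac km,\ \frac{n\ell_m^2}{m^3}\Big\},\qquad
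m_*=\max\{m\le k:\rho(m)\ge1\}.
\]
For $k=\infty$ this means $\rho(m)=n/m$. Note that $m\rho(m)$ is non-increasing.

\begin{theorem}\label{tglobal}
Let $n\ge1$ and $2\le m\le k\le\infty$ with $m$ finite, and put $L=\log\log(16+\rho(m))$. Then
\begin{equation}\label{exact}
\Big|R_n(\mathcal P(m,k))-\frac{m-1}{4n}L\Big|\le C\,\frac mnL^{2/3}
\end{equation}
and
\begin{equation}\label{order}
R_n(\mathcal P(m,k))\asymp\frac{\min(m,m_*)}n\,L .
\end{equation}
\end{theorem}

\prf Write $\rho=\rho(m)$. We first show that
\begin{equation}\label{worst}
W_n(p)\le Cm\log(2+\rho)\qquad\text{for all }p\in\mathcal P(m,k).
\end{equation}
By Lemma \ref{lequiv} it suffices to bound $\sum_j\log x_j$ over the long regions, where
\[
x_j=w_j/l_j=w_jb_j^2(\eta_j/b_j)^2 .
\]
Since $\sum_jw_jb_j^2\le n$, we have $\sum_jx_j\le\min(n,k)$.

For finite $k$ we need a second bound. The regions where $p_i>1/m$ contain fewer than $m$ points, so they contribute at most $m$ to $\sum_jx_j^{1/3}$. Group the other long regions by the integer $t\ge0$ for which $2^{-t-1}<mp_i\le2^{-t}$. Let $P_t\le2^{-t}k/m$ be the mass of group $t$.

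By (F1), $\sum_j\eta_j/b_j\le C$ within each group. By H\"older's inequality, group $t$ then contributes at most $C(nP_t)^{1/3}$. Use H\"older's inequality again for $t\le\log_2(k/m)$, and sum a geometric series for larger $t$. This gives $\sum_jx_j^{1/3}\le m+C(n\ell_m^2)^{1/3}$.

Together the two bounds give $\sum_jx_j^{1/3}\le Cm(1+\rho^{1/3})$. Now (\ref{worst}) follows from Jensen's inequality.

\emph{Proof of (\ref{exact}).} For the upper bound use Theorem \ref{toracle} with $\A=\emptyset$, $f=p$, $s=m-1$ and $\eps=L^{-1/3}/10$, together with $d_\nu(p)\le CW_n(p)$ and (\ref{worst}).

For the lower bound we may assume that $\rho$ is large. We may also assume $k<\infty$, since a large finite $k$ gives the same $\rho$ as $k=\infty$. Put
\[
m_0=\lceil m/L\rceil\le m/2,\qquad s=m-m_0,\qquad\lambda=\min\{1,\ell_m/(4m_0)\}.
\]
Let $p$ have $m_0$ regions, of lengths $w_j=\lceil\sqrt{k/m}\,e^{\lambda j}\rceil$, with values proportional to $e^{-\lambda j}$. Its support has at most $k$ points, and each region has mass at least $1/(2m_0)$.

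Since $e^{-\lambda/2}\le1-\lambda/3$, we have $l_j^+\le\lceil9/(\lambda b_j)^2\rceil$. Hence
\[
w_j/l_j^+\ge c\min\{w_j,\ n\lambda^2/m_0\}\ge c\sqrt\rho .
\]
By Lemma \ref{lequiv}, $d=d_n(p)\ge cm_0\log\rho$, so $\log(e+d/s)\ge L-\log L-C$. Apply Theorem \ref{tlocal} with $r=d/n$, keeping the support of $p$ fixed. That class lies in $\mathcal P(m,k)$, and $\theta\le C/L$ and $s\ge m-1-m/L$. This proves (\ref{exact}).

\emph{Proof of (\ref{order}).} By (\ref{exact}) there is an absolute integer $\rho_0$ such that (\ref{order}) holds when $\rho\ge\rho_0$. The upper bound for all $m\le m_*$ also follows from (\ref{exact}).

Suppose $1\le\rho<\rho_0$. If $m\ge2\rho_0$, then $m'=\lfloor m/\rho_0\rfloor\ge2$ has $\rho(m')\ge\rho_0$, so the risk is at least $cm'/n\ge cm/n$. If $m<2\rho_0$, use the lower bound $c/n$ from the binomial model on two points. The lower bound for $m>m_*$ follows by monotonicity in $m$, or from the binomial model if $m_*=1$.

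It remains to prove the upper bound for $m>m_*$. Put $\mu=m_*+1\le k$. If $\mu>n$ there is nothing to prove. Otherwise $k$ is finite, and $\lambda=\ell_\mu/\mu$ satisfies $\lambda^2<\mu/n\le1$.

Given $p$, define $f$ by keeping $p_1,\dots,p_\mu$ and rounding the other $\sqrt{p_i}$ down to the grid $k^{-1/2}(e^{\lambda t}-1)$, $t=0,1,\dots$. Each rounding error is at most $2\lambda(\sqrt{p_i}+k^{-1/2})$, so $H^2(p,f)\le C\mu/n$. Since $p_i\le1/\mu$ for $i>\mu$, the decreasing sequence $f$ takes at most $3\mu$ values.

We have $H(p,f/|f|)\le2H(p,f)$. Applying (\ref{worst}) to $f/|f|\in\mathcal P(\min(3\mu,k),k)$ and then Lemma \ref{lstab} gives $W_n(p)\le C\mu$. Theorem \ref{toracle} with $\A=\emptyset$, $s=3\mu$ and $\eps=1/10$ now bounds the risk by $C\mu/n$. \eop

By Theorem \ref{tglobal}, whenever $\rho(m)\to\infty$ the minimax risk is larger than the limiting risk $(m-1)/(8n)$ of $\hat p^*_n$ by a factor asymptotic to $2\log\log\rho(m)$. The iterated logarithm, first seen in regression in \cite{ghz}, arises here as the worst case of $\log(d_n(p)/m)$. The three terms of $\rho(m)$ are three limits on the number of scales in a region: its number of observations, its number of points, and the size of its jumps. The factor becomes bounded as $m$ approaches $m_*$. Beyond $m_*$, a bound on the number of flat regions does not improve the rate $m_*/n$, whose $l_1$ counterpart for the whole monotone class was found in \cite{dr}.

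\end{document}
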